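# Optimal Noise for Counting Queries using a Shared Random Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sums of points in $[0,1]^d$, such as the answers to $d$ counting queries, under $\mu$-Gaussian differential privacy with add/remove neighbors. Lebeda's correlated Gaussian mechanism has variance $(\sqrt d+1)^2/(4\mu^2)$ per query. We multiply all of its noise samples by one shared random scalar, which makes the error Student-$t$ distributed, and we compute the exact privacy parameter of the result. Together with a matching lower bound, this shows that for fixed $\mu$ the optimal mean squared error over all mechanisms is
$$\frac{(\sqrt d+1)^2}{4\mu^2}-\frac{3}{32}\Big(1-\frac{12}{\mu^2}\Big)_+ +o(1).$$
Gaussian noise is therefore optimal up to an additive $o(1)$ if and only if $\mu^2\le 12$. When $d$ and $\mu^2/d$ both grow, we reduce the variance from about $d/(4\mu^2)$ to $e^{-(1+o(1))\mu^2/d}$, and this exponent is optimal. We also find the best Gaussian noise for data points with at most $k$ non-zero entries, answering a question of Lebeda.

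## 1 Introduction

Gaussian differential privacy ($\mu$-GDP) [DRS22] requires a mechanism to resist every hypothesis test at least as well as the Gaussian mechanism does. Gaussian noise meets this requirement with equality, so work on constant factors has concentrated on choosing its covariance.

A basic task is to release the sum $f(X)$ of a dataset of points in $[0,1]^d$ under the add/remove relation. Independent Gaussian noise needs variance $d/\mu^2$ per query. The main theorem of Lebeda [Leb25] lowers this to
$$V_0:=\frac{(\sqrt d+1)^2}{4\mu^2}$$
by adding one common sample to all queries. For tables of binary one-way marginals, no Gaussian covariance does better [XHZK23, LNT25].

We show that further progress is possible if the queries also share a random *scale*, and we determine how much. Let $V(d,\mu)$ be the smallest worst-case mean squared error per query among all $\mu$-GDP mechanisms, including biased and data-dependent ones.

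**Main theorem (simplified).** *Algorithm 1 releases unbiased estimates of $f(X)$ and of the dataset size, and it satisfies pure differential privacy. With suitable parameters it is $\mu$-GDP, and the variance of each query is*

* *(a) at most $\frac{d+1}{d-1}\,e^{-\mu^2/(8d+8)}\,V_0$, for every $d\ge2$ and $\mu>0$;*
* *(b) $V_0-\frac3{32}(1-12/\mu^2)+o(1)$, for fixed $\mu$ and $d\to\infty$;*
* *(c) $e^{-(1+o(1))\mu^2/d}$, when $d\to\infty$ and $\mu^2/d\to\infty$.*

*In the regime of (b) we have $V(d,\mu)=V_0-\frac3{32}(1-12/\mu^2)_++o(1)$. In the regime of (c) we have $V(d,\mu)=e^{-(1+o(1))\mu^2/d}$.*

The size of the gain depends on $\mu^2/d$. The bound in (a) is below $V_0$ for all $d\ge2$ once $\mu^2\ge27$. It saves a constant factor when $\mu^2$ is proportional to $d$, and an unbounded factor beyond that. For fixed $\mu$ and large $d$ the gain is only an additive constant, and it vanishes if $\mu^2\le12$. The lower bound shows that no mechanism gains more. In particular, all three terms of $d+2\sqrt d+1$ in Lebeda's variance are necessary when $\mu^2\le 12$.

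Section 3 contains the mechanism and the upper bounds, and Section 4 the lower bounds. Section 5 treats data points of bounded density. Sections 6 and 7 discuss earlier work and open questions.

## 2 Preliminaries

*Setup.* A dataset is a finite sequence $X=(x_1,\dots,x_n)$ of points in $[0,1]^d$, and $f(X)=\sum_i x_i$. Two datasets are neighbors if one arises from the other by inserting one point. We define
$$V(d,\mu)=\inf_{\mathcal M}\ \sup_X\ \tfrac1d\,\mathbb E\|\mathcal M(X)-f(X)\|_2^2,$$
where $\mathcal M$ ranges over all $\mu$-GDP mechanisms. We write $N$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, $\mathbf 1$ for the all-ones vector, and $a_+=\max(a,0)$. Logarithms are natural.

*Differential privacy.* We use the following form of the definition.

**Definition 2.1** ([DRS22]). A pair of distributions is *$\mu$-GDP* if the two error probabilities $\alpha,\beta$ of every test between them satisfy $\Phi^{-1}(1-\alpha)\le\Phi^{-1}(\beta)+\mu$. A mechanism is $\mu$-GDP if this holds for its output distributions on all neighboring datasets.

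The condition is symmetric in $\alpha$ and $\beta$. It says that no test does better than the best tests between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. It implies every $(\varepsilon,\delta)$, Rényi and concentrated privacy guarantee of that Gaussian pair, so our upper bounds carry over to those definitions.

**Lemma 2.2** ([DRS22]). *Let $\delta_{P,P'}(\varepsilon)=\sup_E\,(P(E)-e^\varepsilon P'(E))$. The pair $(P,P')$ is $\mu$-GDP if and only if, for all $\varepsilon\ge0$, both $\delta_{P,P'}(\varepsilon)$ and $\delta_{P',P}(\varepsilon)$ are at most $\delta_{\mathcal N(\mu,1),\mathcal N(0,1)}(\varepsilon)$.*

*Student noise.* Let $D\ge3$ be an integer and $\nu>2$ a real number. Put $W=G/\sqrt Q$, where $G\sim\mathcal N(0,I_D)$ and $Q\sim\chi^2_\nu$ are independent. Then $W$ has covariance $I_D/(\nu-2)$ and density proportional to
$$(1+\|w\|^2)^{-m},\qquad m=(D+\nu)/2.$$
The variable $\sqrt\nu\,W_1$ has Student's $t_\nu$ distribution. We write $P_h$ for the law of $W+(h,0,\dots,0)$, and we define $h_\nu(\mu)$ by
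$$\Pr[W_1\le h_\nu(\mu)]=\Phi(\mu/2).$$

## 3 Algorithm

Our mechanism is Algorithm 1. Replacing $\Theta$ by the constant $1/\mu$ gives the mechanism of [Leb25].

> **Algorithm 1: Correlated noise with a shared random scale**
>
> **Input:** A dataset $X$ of $n$ points in $[0,1]^d$ with $d\ge2$, and parameters $\nu>2$, $h>0$.
>
> 1. Sample $Q\sim\chi^2_\nu$ and set $\Theta=1/(2h\sqrt Q)$.
> 2. Sample $\eta\sim\mathcal N\big(0,\frac{\sqrt d+1}4\big)$ and $z\sim\mathcal N\big(0,\frac{d+\sqrt d}4I_d\big)$.
> 3. Return $\tilde x=f(X)+\Theta(\eta\mathbf 1+z)$ and $\tilde n=n+2\Theta\eta$.

**Lemma 3.1.** *The error of each query is a scaled $t_\nu$ variable with mean zero and variance $\frac{(\sqrt d+1)^2}{16h^2(\nu-2)}$.*

*Proof.* The sum $\eta+z_i$ is a centered Gaussian with variance $(\sqrt d+1)^2/4$, and $\mathbb E[1/Q]=1/(\nu-2)$. ∎

For privacy we use Lebeda's embedding of the data in dimension $d+1$.

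**Lemma 3.2.** *Let $D=d+1$. For any neighboring datasets, an invertible affine map takes the two output distributions of Algorithm 1 to $(P_{h'},P_{-h'})$ for some $0<h'\le h$.*

*Proof.* Put $\hat x_i=(2x_i-\mathbf 1,\,d^{1/4})$ and $\Delta=(d+\sqrt d)^{1/2}$, so that $0<\|\hat x_i\|\le\Delta$. The vector $(2\tilde x-\tilde n\mathbf 1,\,d^{1/4}\tilde n)$ is distributed as $\sum_i\hat x_i+\frac{\Delta}{2h}W$. Now rescale, translate and rotate. ∎

The privacy loss of $(P_h,P_{-h})$ has a simple form. Write a point as $y=\sqrt{1+h^2}\,w$, and set
$$\tau=\frac h{\sqrt{1+h^2}},\qquad \xi(w)=\frac{2w_1}{1+\|w\|^2}\in[-1,1].$$
Then
$$1+\|y\mp(h,0,\dots,0)\|^2=(1+h^2)(1+\|w\|^2)(1\mp\tau\xi),\tag{1}$$
and hence
$$\log\frac{dP_h}{dP_{-h}}=2m\operatorname{artanh}(\tau\xi),\qquad\Big|\log\frac{dP_h}{dP_{-h}}\Big|\le(D+\nu)\operatorname{arsinh}h.\tag{2}$$
The loss is positive exactly when $y_1>0$, so the total variation distance is $2\Pr[W_1\le h]-1$. Thus $h\le h_\nu(\mu)$ is necessary for $\mu$-GDP. We will show that it is also sufficient when $\nu$ is not too small. The first step is a sign-change argument in the style of Karlin and Novikoff [KN63].

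**Lemma 3.3.** *Let $P,P'$ be mutually absolutely continuous. Suppose that under $P$ the loss $\log(dP/dP')$ has density $e^{l/2}r(l)$, where $r$ is even, positive on a bounded open interval and zero elsewhere. Suppose also that $\log r(l)$ is a concave function of $l^2$ on that interval. If $P,P'$ have total variation distance $2\Phi(\mu/2)-1$, then the pair is $\mu$-GDP.*

*Proof.* Since $r$ is even, for $\varepsilon\ge0$ we have
$$\delta_{P,P'}(\varepsilon)=\delta_{P',P}(\varepsilon)=\int_0^\infty(e^l-e^\varepsilon)_+\,e^{-l/2}r(l)\,dl.$$
The Gaussian pair satisfies the same formula with $r_G(l)\propto e^{-l^2/(2\mu^2)}$. Let $k(l)=e^{-l/2}(r_G(l)-r(l))$. The two loss distributions have equal mass, and the two pairs have equal total variation distance. Hence $\int_0^\infty(e^l\pm1)k(l)\,dl=0$, so $k$ annihilates every affine function of $e^l$.

Because $\log(r/r_G)$ is concave in $l^2$, the set $\{l>0:k(l)<0\}$ is a non-empty bounded interval. From the convex function $y\mapsto(y-e^\varepsilon)_+$, subtract the affine function that agrees with it at the two corresponding endpoints $y=e^l$. The difference is non-positive inside the interval and non-negative outside, so its product with $k$ is non-negative. Therefore $\int_0^\infty(e^l-e^\varepsilon)_+k(l)\,dl\ge0$, and Lemma 2.2 applies. ∎

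To use this criterion we need the density of $\xi(W)$. The map $w\mapsto(1-\|w\|^2,\,2w)/(1+\|w\|^2)$ sends $W$ to a point $(s_0,\dots,s_D)$ of the unit sphere with $s_1=\xi(W)$. Its surface element is $(1+s_0)^D\,dw$, so the image has density proportional to $(1+s_0)^{-b}$, where $b=(D-\nu)/2$.

Let $U$ be one coordinate of a uniform unit vector in $\mathbb R^D$. For $\nu\le D$, it follows that $\xi(W)$ has density proportional to $F(\xi^2)$, where
$$F(u)=(1-u)^{\frac D2-1}\,\mathbb E\big(1+\sqrt{1-u}\,U\big)^{-b}=(1-u)^{\frac D2-1}\,{}_2F_1\Big(\tfrac b2,\tfrac{b+1}2;\tfrac D2;1-u\Big).$$
The second equality uses the binomial series and $\mathbb EU^{2j}=(1/2)_j/(D/2)_j$.

**Lemma 3.4.** *Let $5<\nu<D$, and suppose that $\gamma:=1-\frac{b(b+1)}{(\nu-3)(\nu-5)}$ is positive. Then $H=-F/F'$ is positive on $[0,1)$ and satisfies $-H'(u)/H(u)\ge\gamma/(1-\gamma u)$.*

*Proof.* The coefficients of the hypergeometric series are positive and of order $j^{-(\nu+1)/2}$. Hence $F$ is $C^2$ on $[0,1)$ with $F'<0$, and $H$ is positive and $C^1$ there.

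Put $K=(m-2)(m-3)/4$ and $B(u)=\frac{\nu-3}2-(m-\frac72)u$. As a function of $1-u$, $F$ is the second standard solution of the hypergeometric equation with parameters $(1-\frac m2,\frac{3-m}2;2-\frac D2)$ [AS64, §15.5]. That is, $u(1-u)F''-BF'-KF=0$. Equivalently,
$$u(1-u)(H'+1)+BH-KH^2=0.\tag{3}$$

We claim that $H$ is concave. Near $u=1$ the series gives
$$H(u)=\tfrac{2}{D-2}(1-u)-c(1-u)^2+\cdots\quad\text{with }c>0.$$
Thus $H'(1)=-2/(D-2)$, and $H''<0$ near $1$. Suppose that $H''$ has a zero in $(0,1)$, and let $u_0$ be the largest one. Then $H'(u_0)>-2/(D-2)$. Differentiating (3) twice gives, at $u_0$,
$$u_0(1-u_0)H'''=2\Big(1+\frac{m-2}2H'\Big)\Big(1+\frac{m-3}2H'\Big).$$
The right side is positive because $3<m<D$. This contradicts $H''<0$ to the right of $u_0$, which proves the claim.

At $u=0$, (3) gives $H(0)=(\nu-3)/(2K)$. Dividing (3) by $u$ and letting $u\to0$ gives $\frac{5-\nu}2H'(0)=(m-\frac72)H(0)-1$. Since $m=\nu+b$,
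$$-\frac{H'(0)}{H(0)}=\frac{(2m-7)(\nu-3)-(m-2)(m-3)}{(\nu-3)(\nu-5)}=\gamma.$$
Concavity now yields $-H'(u)\ge\gamma H(0)$ and $H(u)\le H(0)(1-\gamma u)$. ∎

Call $(\nu,h)$ *admissible* in dimension $D$ if either $\nu=D$, or $5<\nu<D$ and
$$\frac{(D-\nu)(D-\nu+2)}{4(\nu-3)(\nu-5)}+\frac{4h^2}{3(1+h^2)}\le1.\tag{4}$$
Condition (4) says that $\gamma\ge\frac43\tau^2$. Decreasing $h$ preserves admissibility.

**Lemma 3.5.** *If $h=h_\nu(\mu)$ and $(\nu,h)$ is admissible, then $(P_h,P_{-h})$ is $\mu$-GDP.*

*Proof.* Write the privacy loss as $2mt$, so that $\tanh t=\tau\xi$, and put $u=\xi^2$. By (1), the density of $\xi$ under $P_h$ is proportional to $F(\xi^2)(1-\tau\xi)^{-m}$. So the function $r$ of Lemma 3.3 is proportional to $F(u)\cosh^{m-2}t$.

Let $A(y)=\sum_{j\ge0}y^j/(2j+1)$, so that $t/\tanh t=A(\tau^2u)$. We must show that
$$-\frac1t\,\frac{d\log r}{dt}=\frac{2(1-\tau^2u)}{\tau^2H(u)A(\tau^2u)}-\frac{m-2}{A(\tau^2u)}\tag{5}$$
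is non-decreasing in $u$. Comparing coefficients gives $0<(1-y)A'(y)\le A(y)/3$.

Suppose $\nu<D$. The term $-(m-2)/A(\tau^2u)$ is increasing. By Lemma 3.4 and (4), the first term of (5) has logarithmic derivative at least
$$\frac\gamma{1-\gamma u}-\frac{4\tau^2}{3(1-\tau^2u)}\ge0.$$

Suppose $\nu=D$. Then $H(u)=2(1-u)/(D-2)$, and (5) equals $\frac{(D-2)(1-\tau^2)}{\tau^2(1-u)A(\tau^2u)}$. Its logarithmic derivative is at least $\frac1{1-u}-\frac{\tau^2}{3(1-\tau^2u)}>0$. ∎

We can now collect the guarantees of the mechanism.

**Theorem 3.6.** *Let $d\ge2$ and $h=h_\nu(\mu)$, and suppose that $(\nu,h)$ is admissible in dimension $d+1$. Then Algorithm 1 is $\mu$-GDP under the add/remove relation. It is also $\varepsilon$-differentially private for $\varepsilon=(d+1+\nu)\operatorname{arsinh}h$. Each query has error with mean zero and variance*
$$\frac{\mu^2}{4(\nu-2)h^2}\,V_0.$$

*Proof.* Combine Lemmas 3.1, 3.2 and 3.5 with (2). A shift $h'<h$ is still admissible and corresponds to a smaller value of $\mu$. ∎

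The variance of $\tilde n$ changes by the same factor relative to [Leb25].

**Note for practitioners.** Calibration needs only one quantile of the $t_\nu$ distribution. The scale $\Theta$ must stay secret, and the errors have heavier tails than Gaussian errors. The table shows the variance in Theorem 3.6 divided by $V_0$.

| | $d=3,\ \nu=4$ | $d=9,\ \nu=10$ | $d=99,\ \nu=50$ |
|---|---|---|---|
| $\mu=2\Phi^{-1}(0.99)\approx4.65$ | 0.77 | 0.89 | 0.98 |
| $\mu=2\Phi^{-1}(0.999)\approx6.18$ | 0.37 | 0.70 | 0.94 |

### 3.1 Choosing the degrees of freedom

For very large $\mu$ we want a smaller $\nu$ than (4) allows. A cruder privacy bound is enough there.

**Lemma 3.7.** *For all $\nu>2$ and $h=\sinh\theta>0$, the pair $(P_h,P_{-h})$ is $\mu$-GDP with $\mu=\sqrt{2\theta}\,(\sqrt\nu+\sqrt{D+\nu})$.*

*Proof.* Put $z=\sqrt{2\nu\theta}$ and $\varepsilon=(D+\nu)\theta$, so that $\mu=z+\sqrt{2\varepsilon}$. The variable $\operatorname{arsinh}W_1$ has density proportional to $\cosh^{-\nu}$, and $\cosh(t+\theta)\le e^\theta\cosh t$. Hence $\Pr[W_1>h]\ge e^{-\nu\theta}/2\ge\Phi(-z)$.

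The two errors of any test sum to at least $2\Pr[W_1>h]$. Call the larger one $\beta$ and the other $\alpha$. Then $a:=\Phi^{-1}(1-\beta)\le z$, and (2) gives $\alpha\ge e^{-\varepsilon}\Phi(a)$. By log-concavity of $\Phi$,
$$\frac{\Phi(a-\mu)}{\Phi(a)}\le\frac{\Phi(z-\mu)}{\Phi(z)}\le2\Phi(-\sqrt{2\varepsilon})\le e^{-\varepsilon}.$$
So $\alpha\ge\Phi(a-\mu)$, as required. ∎

**Corollary 3.8.** *The upper bounds (a), (b) and (c) of the main theorem hold.*

*Proof.* (a) Take $\nu=D=d+1$ and $h=h_\nu(\mu)$. We use a bound of Wallace [Wal59], with the following short proof. The variable $\sqrt{\nu\log(1+W_1^2)}$ has density proportional to $\phi(w)\,w/\sqrt{1-e^{-w^2/\nu}}$. The ratio of this to $\phi(w)$ is increasing, so the variable stochastically dominates $|N|$. Thus $h^2\ge e^y-1\ge ye^{y/2}$ for $y=\mu^2/(4\nu)$. Substitute this in Theorem 3.6.

(b) Take $\nu=D/3+\sqrt D$ and $h=h_\nu(\mu)$. For fixed $z=\mu/2$, the expansion of $t$ quantiles [AS64, 26.7.5] reads $\sqrt\nu\,h=z+(z^3+z)/(4\nu)+O(\nu^{-2})$. The two terms in (4) are $1-\Omega(D^{-1/2})$ and $O(1/D)$, so $(\nu,h)$ is admissible for large $D$. Moreover,
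$$\frac{\mu^2}{4(\nu-2)h^2}=1-\frac{\mu^2-12}{8\nu}+O(\nu^{-2})=1-\frac{3(\mu^2-12)}{8D}+O(D^{-3/2}).\tag{6}$$
Multiply by $V_0\sim d/(4\mu^2)$.

(c) Fix $c>0$ and take $\nu=cd$. Let $h=\sinh\theta$, where $2\theta=\mu^2/(\sqrt\nu+\sqrt{D+\nu})^2$. Lemmas 3.2 and 3.7 give $\mu$-GDP, and Lemma 3.1 gives variance $O(e^{-2\theta}/c)$. Finally, let $c$ tend to zero slowly enough. ∎

## 4 Lower bounds

The exponent in (c) is optimal by a packing argument, as in [HT10].

**Lemma 4.1.** *For all $d$ and $\mu$ we have $V(d,\mu)\ge\Phi(-\mu)^{2/d}/(4\pi e)$.*

*Proof.* Suppose a mechanism has worst-case error $V$. On the dataset $(x)$, its output is within distance $\sqrt{2dV}$ of $x$ with probability at least $1/2$. On the empty dataset the same event has probability at least $\Phi(-\mu)$. Integrating over $x\in[0,1]^d$ shows that a ball of this radius has volume at least $\Phi(-\mu)$. That volume is at most $(4\pi eV)^{d/2}$. ∎

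The rest of this section concerns fixed $\mu$. Auxiliary symbols from Section 3 are reused with new meanings. Define
$$\sigma_s=\frac{s+\sqrt{(d-1)s(d-s)}}d,\qquad s^*=\frac{d+\sqrt d}2.$$
The function $\sigma_s$ has its maximum $(\sqrt d+1)/2$ at $s^*$, and its second derivative is $O(d^{-3/2})$ nearby. Therefore
$$\sigma_{\lfloor s^*\rfloor}^2=(\sqrt d+1)^2/4-O(1/d).\tag{7}$$
So the next theorem, with $s=\lfloor s^*\rfloor$, completes the proof of the main theorem.

**Theorem 4.2.** *Fix $\mu>0$, and let $s$ be an integer with $d/2\le s\le s^*$. Over datasets of binary points with exactly $s$ ones, every $\mu$-GDP mechanism has worst-case mean squared error per query at least*
$$\frac{\sigma_s^2}{\mu^2}-\frac3{32}\Big(1-\frac{12}{\mu^2}\Big)_+-o(1).$$
*The $o(1)$ term depends only on $d$ and $\mu$.*

We test for the presence of a random point by correlating it with the error, and we normalize by the observed size of the error. Privacy forces this statistic to have a large expected loss. We then bound its loss by an affine function of the squared error.

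Fix $\kappa>\frac38(\mu^2-12)_+$. Constants may depend on $\mu$ and $\kappa$, and $\tilde O$ hides powers of $\log d$. Put $\lambda=\mu/2$ and $B=\lambda^2-3$, so that $\kappa>\frac32B_+$.

### 4.1 The loss function

Let $\omega$ be a smooth, even, compactly supported probability density with second moment $A$. Define
$$\ell(t)=\int_t^\infty\frac{\omega(a)}{\phi(a-\lambda)}\,da,\qquad\Psi(r,g)=\mathbb E\,\ell\big(g(\lambda+\sqrt rN)\big),\qquad\Psi_0=\Psi(1,1).$$
The function $\ell$ is bounded and non-increasing, and it vanishes near $+\infty$.

**Lemma 4.3.** *We can choose $\omega$, numbers $\gamma$ and $c_1>0$, and a smooth, eventually constant function $g:[0,\infty)\to(0,\infty)$ with $g(1)=1$ and $g'(1)=-\gamma$, such that*
$$4\gamma A-\tfrac12(3A+B)<\kappa,\tag{8}$$
$$\Psi(r,g(r))\le\Psi_0+\tfrac\lambda2(r-1)-c_1\min\{(r-1)^2,1\}\qquad\text{for all }r\ge0.\tag{9}$$

*Proof.* If $B\ge0$, take $\gamma=3/4$ and $A_0$ slightly above $4B/3$. If $B<0$, take $\gamma=0$ and $A_0$ slightly below $-B/3$. In both cases $A_0>B_+$, and every $A$ close to $A_0$ satisfies (8) and
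$$\tfrac14(B-A)+A(1-\gamma)^2<0.\tag{10}$$
Let $\omega$ put mass $1-M^{-3}$ on $\{A_0\le a^2\le A_0+1/M\}$ and mass $M^{-3}$ on $\{M\le|a|\le M+1\}$. Then $A\to A_0$ as $M\to\infty$.

For $r,w>0$,
$$\Psi(r,1/w)=\int\frac{\omega(a)}{\phi(a-\lambda)}\,\Phi\Big(\frac{aw-\lambda}{\sqrt r}\Big)\,da.$$
After pairing $a$ with $-a$, the derivative in $w$ is the integral of $a\sinh(a\lambda(w/r-1))$ against a non-negative weight. It therefore has the sign of $w-r$. The second derivative in $w$ at $r=w=1$ is $\lambda A$. Also,
$$\frac d{dr}\Psi(r,1/r)=\frac\lambda2J(r),\qquad J(r)=r^{-3/2}e^{\lambda^2(1-1/r)/2}\int\omega(a)e^{a^2(1-r)/2}\,da,$$
with $J(1)=1$ and $J'(1)=(B-A)/2$.

Write $\mathcal L(r)=\Psi_0+\frac\lambda2(r-1)$ and
$$j(r)=-\tfrac32\log r+\tfrac{\lambda^2}2(1-1/r)-\tfrac{A_0}2(r-1).$$
For $r>1$ we have $\log J\le j\le\frac B2\log r-\frac{A_0}2(r-1)<0$. For $r<1$ we have $\log J\ge j$. Since $j'(1)<0$, this gives $J>1$ on an interval $[r_1,1)$ that does not depend on $M$.

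For each $r<1$, $J(r)\to\infty$ as $M\to\infty$. Fix $M$ so large that (8) and (10) hold and $\int_{r_1}^1J>2$. Integrating $J$ shows that $\Psi(r,1/r)<\mathcal L(r)$ for all positive $r\ne1$. Since $\Psi\ge0$, it also shows that $\mathcal L(0)>0$.

Consequently the set $I_r=\{g>0:\Psi(r,g)<\mathcal L(r)\}$ is a non-empty open interval for every $r\ne1$, including $r=0$. It contains $1$ when $r$ is large. Near $r=1$, Taylor's formula gives
$$\Psi(r,1-\gamma(r-1))-\mathcal L(r)=\tfrac\lambda2\Big[\tfrac14(B-A)+A(1-\gamma)^2\Big](r-1)^2+O(|r-1|^3),$$
and the bracket is negative by (10).

The condition $g\in I_r$ is open in $(r,g)$ and convex in $g$. A partition of unity therefore gives a smooth $g$ with $g(r)\in I_r$ for $r\neq 1$, equal to $1-\gamma(r-1)$ near $1$ and to $1$ for large $r$. Compactness gives (9). ∎

### 4.2 The test statistic

Let $p=s/d=\frac12+O(d^{-1/2})$, and let $x$ be a uniformly random binary vector with $s$ ones. Define
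$$e=\frac{x-p\mathbf 1}{\sqrt{dp(1-p)}},\qquad\alpha=\sqrt{p/\sigma_s},\qquad\beta=\sqrt{1-\alpha^2},\qquad v=(\alpha,\beta e).$$
Both $e$ and $v$ are unit vectors. Moreover $e\perp\mathbf 1$, $e_j^2=(1+O(d^{-1/2}))/d$, and $\alpha$ has order $d^{-1/4}$.

For $y=(y_0,y_1,\dots,y_d)$, let $\bar y$ and $m_k(y)$ be the mean and the central moments of $y_1,\dots,y_d$. Put
$$\langle e,y\rangle=\sum_{j\ge1}e_jy_j,\qquad\rho(y)=\frac1{d-1}\sum_{j\ge1}(y_j-\bar y)^2,\qquad R(y)=\alpha^2y_0^2+\beta^2\rho(y).$$
Hoeffding's inequality holds for sampling without replacement [Hoe63]. For fixed $b$ it gives
$$\Pr\big[|\langle e,b\rangle|>\|b\|_\infty\log d\big]=O(d^{-2}).\tag{11}$$
We also need an Edgeworth expansion, which we derive from the integral formula of Erdős and Rényi [ER59].

**Lemma 4.4.** *Fix a smooth function $\varphi$ that vanishes near $+\infty$ and has compactly supported derivative. Let $k=\sqrt d\,(1-2p)/\sqrt{p(1-p)}=O(1)$. If $|a|$ and $\|b\|_\infty$ are $\tilde O(1)$, then*
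$$\mathbb E\,\varphi(a+\langle e,b\rangle)=\mathbb E\Big[\varphi+\frac{k\,m_3(b)}{6d}\varphi'''-\frac{m_4(b)}{12d}\varphi''''\Big]\big(a+\sqrt{\rho(b)}\,N\big)+\tilde O(d^{-3/2}).$$

*Proof.* We may assume $\bar b=0$. By (11), we may replace $\varphi$ by $\varphi(\cdot)-\varphi(\cdot+M')$ for a suitable $M'=\tilde O(1)$. The Fourier transform of this function is bounded by $M'|\widehat{\varphi'}|$, which decays faster than any power. So it suffices to prove the formula for $t\mapsto e^{i\zeta t}$, with the error multiplied by $(1+|\zeta|)^{200}$. This is trivial unless $|\zeta|\le d^{1/100}$.

Let $\chi$ be the characteristic function of a standardized Bernoulli$(p)$ variable. Conditioning $d$ independent copies on their sum gives $\mathbb Ee^{i\zeta\langle e,b\rangle}=I(\zeta)/I(0)$, where
$$I(\zeta)=\int_{|t|\le\pi\sqrt{dp(1-p)}}\ \prod_{j=1}^d\chi\Big(\frac{t+\zeta b_j}{\sqrt d}\Big)\,dt.$$
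All arguments of $\chi$ lie in $[-2,2]$, where $|\chi(y)|\le e^{-\Omega(y^2)}$. Since $\bar b=0$, the integrand is at most $e^{-\Omega(t^2)}$ in modulus, and we may restrict to $|t|\le\log d$. There we use
$$\log\chi(y)=-\frac{y^2}2-\frac{ik\,y^3}{6\sqrt d}-\frac{y^4}{12}+O\Big(\frac{y^4}d+|y|^5\Big).$$
Summing over $j$, exponentiating and integrating in $t$ gives
$$\frac{I(\zeta)}{I(0)}=e^{-\zeta^2m_2/2}\Big(1-\frac{ik\,m_3\zeta^3}{6d}-\frac{6m_2\zeta^2+m_4\zeta^4}{12d}\Big)+\tilde O(d^{-3/2})(1+|\zeta|)^8.$$
The term $-m_2\zeta^2/(2d)$ is absorbed by changing $m_2$ to $\rho(b)=m_2d/(d-1)$ in the exponent. ∎

Let $\Gamma(a,w)=\mathbb E\,\ell(a+\sqrt wN)$. It satisfies $\partial_w\Gamma=\frac12\partial_a^2\Gamma$, and all its derivatives are bounded on $w\ge0$. Put $\ell_i(r)=\partial_a^i\Gamma(g(r)\lambda,\,g(r)^2r)$.

We use the Hermite polynomials $H_2=t^2-1$, $H_3=t^3-3t$ and $H_4=tH_3-3H_2$, along with $H_0=1$ and $H_1=t$. Gaussian integration by parts gives $\ell_i(1)=-\int\omega(a)H_{i-1}(a-\lambda)\,da$. Thus
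$$\ell_1(1)=-1,\qquad\ell_2(1)=\lambda,\qquad\ell_4(1)=12c\lambda,\qquad\text{where }c:=\frac{3A+B}{12}.\tag{12}$$

Fix a smooth, eventually constant function $g_0$ on $[0,\infty)$ with $g_0(1)=1$ and $g_0'(1)=-\ell_2'(1)/(2\lambda)$. Our statistic is
$$T(y)=g(\rho(y))\,\beta\langle e,y\rangle+g_0(\rho(y))\,\alpha y_0+\frac cd\sum_{j\ge1}e_jH_3(y_j-\bar y)-\frac c2\,\alpha^3H_3(y_0).$$
It depends on $x$ and is odd in $y$. The cubic terms cancel the fourth moments of the error, about which we know nothing.

**Lemma 4.5.** *For large $d$ and every fixed $u\in\mathbb R^{1+d}$ with $\|u\|_\infty\le10\log d$,*
$$\frac12\sum_\pm\mathbb E_x\,\ell\big(T(\pm u+\lambda v)\big)\le\Psi_0+\frac\lambda2\Big(R(u)-1+\frac\kappa d\Big).$$

*Proof.* Neither side changes when a constant is added to $u_1,\dots,u_d$, so assume $\bar u=0$ and $\|u\|_\infty\le 20\log d$. Write $r=\rho(u)$, $g=g(r)$ and $g_0=g_0(r)$. We write $\simeq$ for equality up to an error
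$$\tilde O(d^{-1/4})\big((r-1)^2+1/d\big).$$
This covers errors of size $\tilde O(d^{-5/4})$ and $\tilde O(|r-1|/d)$.

*Step 1: expanding the statistic.* Let $b_j=u_j+\frac cdH_3(u_j)$ and $S=\langle e,b\rangle$. By (11), outside an event of probability $O(d^{-2})$, both $\langle e,u\rangle$ and $\sum_{j\ge1} e_jH_3(u_j)$ are $\tilde O(1)$. We have
$$\rho(u+\lambda v)=r+\frac{2\lambda\beta\langle e,u\rangle+\lambda^2\beta^2}{d-1},$$
$$\sum_{j\ge1} e_jH_3(u_j+\lambda\beta e_j)=\sum_{j\ge1} e_jH_3(u_j)+3\lambda(r-1)+\tilde O(d^{-1/2}).$$
Outside the exceptional event it follows that
$$T(u+\lambda v)\simeq g\lambda+\delta+g\beta S-\frac\gamma d(2\lambda S+\lambda^2)(S+\lambda),$$
where
$$\delta=\alpha g_0u_0+\alpha^2\lambda(g_0-g)-\tfrac c2\alpha^3H_3(u_0)-\tfrac{3c}2\alpha^4\lambda H_2(u_0).$$
With $\varphi(a)=\ell'(a)(2\lambda a-\lambda^2)a$, we obtain
$$\mathbb E\,\ell(T(u+\lambda v))\simeq\mathbb E\,\ell(g\lambda+\delta+g\beta S)-\frac\gamma d\,\mathbb E\,\varphi(\lambda+S).$$

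*Step 2: averaging over $x$.* Apply Lemma 4.4 to both terms. Since $\mathbb E\,\varphi(\lambda+N)=-2\lambda A$, the second term contributes $2\lambda\gamma A/d$.

For the first term, note that $\rho(b)\simeq r+\frac{2c}d(m_4(u)-3)$. Hence
$$\mathbb E\,\ell(g\lambda+\delta+g\beta S)\simeq\Gamma(g\lambda+\delta,\,g^2\beta^2r)+\frac{c(m_4(u)-3)}d\ell_2(1)+\frac{k\,m_3(u)}{6d}\ell_3(1)-\frac{m_4(u)}{12d}\ell_4(1).$$
By (12) the terms containing $m_4(u)$ cancel. The term containing $m_3(u)$ disappears when we average over $\pm u$. What remains, apart from $\Gamma$, is
$$\frac{2\lambda\gamma A-3c\lambda}d=\frac\lambda{2d}\Big(4\gamma A-\frac{3A+B}2\Big).$$

*Step 3: the coordinate $u_0$.* Expand $\Gamma(g\lambda+\delta,\,g^2(1-\alpha^2)r)$ in powers of $\alpha$, with remainder $\tilde O(\alpha^5)\simeq0$. The constant term is $\Psi(r,g)$. The coefficients of $\alpha$ and $\alpha^3$ are odd in $u_0$, so they cancel in the average over $\pm u$.

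The coefficient of $\alpha^2$ is
$$\lambda\ell_1(r)(g_0-g)+\tfrac12\ell_2(r)(g_0^2u_0^2-g^2r).$$
At $r=1$ its value is $\frac\lambda2(u_0^2-1)$, and its derivative in $r$ is
$$(u_0^2-1)\big(\lambda g_0'(1)+\tfrac12\ell_2'(1)\big)-\tfrac\lambda2=-\tfrac\lambda2.$$
So this coefficient equals $\frac\lambda2(u_0^2-r)+\tilde O((r-1)^2)$.

At $r=1$, the coefficient of $\alpha^4$ is
$$-\tfrac{3c\lambda}2H_2\,\ell_1(1)-\tfrac c2u_0H_3\,\ell_2(1)+\tfrac1{24}H_4\,\ell_4(1)=\tfrac{c\lambda}2(3H_2-u_0H_3+H_4)=0,$$
with all polynomials evaluated at $u_0$. So the $\alpha^4$ term is $\tilde O(|r-1|/d)\simeq0$.

*Conclusion.* Since $R(u)=r+\alpha^2(u_0^2-r)$, the left side of the lemma is
$$\simeq\Psi(r,g(r))+\frac\lambda2(R(u)-r)+\frac\lambda{2d}\Big(4\gamma A-\frac{3A+B}2\Big).$$
Now apply (8) and (9). Since $r=\tilde O(1)$, the slack in these two inequalities absorbs the error for large $d$. ∎

### 4.3 Proof of Theorem 4.2

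Define a linear map $L:\mathbb R^d\to\mathbb R^{1+d}$ by
$$Ly=\mu\Big(\frac{\alpha\bar y}p,\ \frac{\beta(y-\bar y\mathbf 1)}{\sqrt{dp(1-p)}}\Big).$$
Then $Lx=2\lambda v$. Since $\alpha^2=p/\sigma_s$ and $\beta^2=\sqrt{(d-1)p(1-p)}/\sigma_s$, we also have
$$R(Ly)=\frac{\mu^2}{\sigma_s^2}\cdot\frac{\|y\|^2}d.\tag{13}$$

Let $\mathcal M$ be $\mu$-GDP with finite worst-case error, and put $Z_X=L(\mathcal M(X)-f(X))$. Draw $X$ independently of $x$ by giving every binary vector with $s$ ones an independent multiplicity, uniform in $\{1,\dots,d^2\}$. We list points in sorted order, and write $X+x$ for $X$ with $x$ inserted. For each $x$, the laws of $X+x$ and $X$ are within total variation distance $d^{-2}$. Let $Z=Z_X$.

*Privacy.* Fix $X$ and $x$, and let $T'$ be any odd statistic. The post-processing $y\mapsto L(y-f(X))-\lambda v$ turns the outputs on $X+x$ and $X$ into $Z_{X+x}+\lambda v$ and $Z_X-\lambda v$. For every $a\in\mathbb R$, $\mu$-GDP implies
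$$\frac{\Pr[T'(Z_{X+x}+\lambda v)\le a]}{\phi(a-\lambda)}+\frac{\Pr[T'(Z_X-\lambda v)>a]}{\phi(a+\lambda)}\ge\frac{\Phi(a-\lambda)}{\phi(a-\lambda)}+\frac{\Phi(-a-\lambda)}{\phi(a+\lambda)}.$$
Indeed, the right side is the least value of this weighted error for the pair $\mathcal N(\pm\lambda,1)$. Integrate against $\omega(a)$, use that $\omega$ is even and $T'$ is odd, and average over $X$ and $x$. This gives
$$\frac12\sum_\pm\mathbb E\,\ell\big(T'(\pm Z+\lambda v)\big)\ge\Psi_0-O(d^{-2}).\tag{14}$$
Here $Z$ is independent of $x$, and $T'$ may depend on $x$.

*Clipping.* Let $w_0=\alpha^2$ and $w_j=\beta^2/(d-1)$ for $j\ge1$. Then $R(y)\le\sum_jw_jy_j^2$ for all $y$, with equality for $y=Z$. Put
$$\theta_K=\sum_{j\ge0}w_j\Pr[|Z_j|>K-1]\le2.$$
For large $d$, some $K\in[\log d,10\log d]$ satisfies $\theta_K\le2\theta_{K+2}+d^{-2}$. Otherwise, iterating the reverse inequality would give $\theta_{\log d}>2^{\lfloor4\log d\rfloor}d^{-2}>2$.

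Fix such a $K$, and let $[y]$ denote $y$ with every coordinate clipped to $[-K,K]$. Then
$$\mathbb E\,R([Z])\le\mathbb E\,R(Z)-2K\theta_{K+2}.\tag{15}$$

We apply (14) with $T'(y)=T([y])$. Fix $z$ and let $u=[z]$. For large $d$ we have $\lambda|v_j|\le1$, so $[z+\lambda v]$ and $u+\lambda v$ agree in every coordinate with $|z_j|\le K-1$. In the other coordinates both lie between $u_j$ and $u_j+\lambda v_j$.

On the segment joining these two vectors, $|\langle e,y\rangle|\le|\langle e,u\rangle|+\lambda$. By (11), this is $\tilde O(1)$ except with probability $O(d^{-2})$. Outside that event, on the whole segment,
$$\partial_0T=g_0(\rho)\alpha+\tilde O(\alpha^3),\qquad\partial_jT=g(\rho)\beta e_j+\tilde O(1/d)\quad(j\ge1).$$
So $\partial_jT=O(|v_j|)$ for all $j$. Since $v_j^2=O(w_j)$,
$$|T([z+\lambda v])-T([z]+\lambda v)|=O\Big(\sum_{j:\,|z_j|>K-1}w_j\Big).$$

The function $\ell$ is bounded and Lipschitz. Combining this estimate with (14), (15) and Lemma 4.5 gives, for a constant $C$,
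$$0\le\frac\lambda2\Big(\mathbb E\,R(Z)-1+\frac\kappa d\Big)-\lambda K\theta_{K+2}+C\theta_K+O(d^{-2}).$$
For large $d$ we have $\lambda K\ge2C$, so our choice of $K$ yields $\mathbb E\,R(Z)\ge1-\kappa/d-O(d^{-2})$.

By (13) and $\sigma_s^2\sim d/4$, some dataset has error at least $\sigma_s^2/\mu^2-\kappa/(4\mu^2)-o(1)$. This holds for every $\kappa>\frac38(\mu^2-12)_+$, which proves the theorem. ∎

## 5 Other settings

Lemma 3.5 concerns an arbitrary Euclidean shift, so the random scale applies to any additive Gaussian mechanism. Suppose that noise $\mathcal N(0,\Sigma)$ in $\mathbb R^D$ gives $\mu$-GDP, with $\Sigma$ non-singular. Then so does the noise $\frac\mu{2h}\Sigma^{1/2}W$, whenever $h=h_\nu(\mu)$ and $(\nu,h)$ is admissible. The covariance is multiplied by the factor in Theorem 3.6.

### 5.1 Bounded density

Suppose each data point has at most $k$ non-zero entries. Let $OPT(d,k)$ be the least average variance of additive Gaussian noise that gives $\mu$-GDP. Joseph and Yu [JY24] found the optimal noise for $k\le d/2$, and Lebeda [Leb25] asked for the value when $k>d/2$.

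**Theorem 5.1.** *For $d\ge2$ and $1\le k\le d$,*
$$\mu^2\,OPT(d,k)=\min_{t>0}\ \frac{d-1+1/t}{d^2}\ \max_{s\in\{1,\dots,k\}}\big(s(d-s)+ts^2\big).$$
*For $k\le s^*$ this equals $\sigma_k^2$. For $k>s^*$ it lies between $\sigma_{\lfloor s^*\rfloor}^2$ and $(\sqrt d+1)^2/4$, and it equals the latter if and only if $d$ is a perfect square.*

*For fixed $\mu$ and $k\ge d/2$, the optimal error over all $\mu$-GDP mechanisms is*
$$OPT(d,k)-\tfrac3{32}(1-12/\mu^2)_++o(1).$$

*Proof.* Noise $\mathcal N(0,\Sigma)$ is private exactly when $\Sigma$ is non-singular and $x^\top\Sigma^{-1}x\le\mu^2$ for all allowed points $x$. By convexity it suffices to check binary points.

The problem is convex in $\Sigma^{-1}$ and invariant under permutations of the coordinates. So we may assume that $\Sigma$ has eigenvalue $a/t$ on $\mathbf 1$ and eigenvalue $a$ on $\mathbf 1^\perp$. The variance is then $a(d-1+1/t)/d$, and a point with $s$ ones imposes $s(d-s)+ts^2\le ad\mu^2$. This gives the formula.

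By Cauchy–Schwarz,
$$(d-1+1/t)\big(s(d-s)+ts^2\big)\ge d^2\sigma_s^2,$$
with equality at $t_s=\sqrt{(d-s)/((d-1)s)}$. At $t=t_{s^*}=1/(\sqrt d+1)$, the parabola $s(d-s)+ts^2$ has its unique maximum at $s^*$. For larger $t$ it is increasing on $[0,s^*]$.

If $k\le s^*$, then $t_k\ge t_{s^*}$, and the choice $t=t_k$ gives $\sigma_k^2$. If $k>s^*$, the choice $t=t_{s^*}$ gives at most $\sigma_{s^*}^2$. It gives strictly less unless $s^*$ is an integer, that is, unless $d$ is a perfect square.

For the last claim, the lower bound is Theorem 4.2 with $s=\min(k,\lfloor s^*\rfloor)$, together with (7). For the upper bound, use the optimal Gaussian noise if $\mu^2\le12$. Otherwise give it a random scale and apply (6) with $D=d$. ∎

## 6 Related work

The covariance in Algorithm 1 and the embedding in Lemma 3.2 are due to Lebeda [Leb25]. Xiao et al. [XHZK23] and Lebeda, Nikolov and Tang [LNT25] give mechanisms for general marginal workloads that are exactly optimal among Gaussian factorization mechanisms. Such mechanisms are optimal up to constant factors among unbiased mechanisms [NT24], and among all mechanisms on large datasets [ENU20].

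Dong, Su and Zhang [DSZ21] show that Gaussian noise has the best leading constant within a class of log-concave noises, measured by a limiting GDP parameter. Closest to Theorem 4.2 is the work of Wei, Bienstock and Polychroniadou [WBP26]. They prove that Gaussian noise is asymptotically optimal among additive noises for a Euclidean sensitivity ball, at a fixed $(\varepsilon,\delta)$ with $\delta$ small. Their proof uses a radius-dependent test and a supporting line, as does ours. We treat the cube and arbitrary mechanisms, and we work to relative precision $o(1/d)$, where Gaussian noise can fail to be optimal.

Other parts of the lower bound also have precedents. Correlating the output with a random data point is the idea behind tracing attacks [BUV14, DSS+15]. Averaging over datasets is a version of the reduction to oblivious noise in [BDKT12].

Non-Gaussian noise is known to help at a single $(\varepsilon,\delta)$ [WBP26, LSW26] and under a Kullback–Leibler constraint [AAC+22]. Those results do not preserve the whole Gaussian trade-off curve. In one dimension, Awan and Vadhan [AV23] construct noise that matches a prescribed curve. Under pure privacy, staircase noise has exponentially small error as $\varepsilon$ grows [GV16].

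Student noise was used for smooth sensitivity by Bun and Steinke [BS19]. The pure privacy of multivariate Student noise, which we recover in (2), is due to Reimherr and Awan [RA19]. We are not aware of an earlier computation of its exact GDP parameter.

## 7 Conclusion and future work

One shared random scale improves on correlated Gaussian noise for large $\mu$ without weakening its privacy guarantee. The better of the two mechanisms is optimal up to an additive $o(1)$ for every fixed $\mu$, and ours has the optimal exponent when $\mu^2/d\to\infty$.

We do not know the exact error when $\mu^2/d$ tends to a positive constant. The proof of Theorem 4.2 also uses exponentially large datasets, and it would be interesting to find the smallest dataset size for which its conclusion holds.
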